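# Smooth-Plus-Proximal Convex Minimization in Geodesically Complete Hadamard Spaces Has Optimal Worst-Case Rate $n^{-2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many resolvent evaluations of a lower semicontinuous convex function $g$ are needed to minimize $f+g$, where $f$ is convex and $L$-smooth, in the worst case over geodesically complete Hadamard spaces. Let $R$ bound the initial distance to a minimizer, and let $G$ bound the slope of $f$ there. For large $n$, the least error that $n$ evaluations can guarantee is of order $(LG^2R^4)^{1/3}n^{-2/3}$. Alternating the resolvents of $f$ and $g$ attains this rate. No randomized algorithm improves it, even with complete knowledge of $f$. The hard examples are three-dimensional Hadamard manifolds depending on $n$, with no common lower curvature bound. For strongly convex objectives the optimal worst-case rate is $n^{-2}$, so linear convergence is lost.

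**Keywords:** Hadamard Spaces, Composite Minimization, Resolvents, Oracle Complexity, Warped Products

## 1. Introduction

Let $(X,d)$ be a metric space in which any two points are joined by a *geodesic*, that is, an isometric image of a real interval. Write $(1-t)x\oplus ty$ for the point at distance $td(x,y)$ from $x$ on a geodesic from $x$ to $y$. The space is *CAT(0)* if always

$$d^2((1-t)x\oplus ty,w)\le(1-t)d^2(x,w)+td^2(y,w)-t(1-t)d^2(x,y),$$

and it is a *Hadamard space* if it is also complete. It is *geodesically complete* if every nonconstant geodesic extends to a geodesic line. Examples are Hilbert spaces, complete Euclidean buildings and Hadamard manifolds (complete, simply connected Riemannian manifolds of nonpositive curvature).

We study the composite problem

$$\min_{x\in X}h(x),\qquad h=f+g,\tag{1}$$

where $f:X\to\mathbb R$ is convex and smooth, and $g:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. The function $g$ is available through its *resolvents*

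$$J^g_\mu x=\operatorname*{argmin}_{y\in X}\Big\{g(y)+\frac1{2\mu}d^2(x,y)\Big\},\qquad\mu>0.$$

If $g$ is the indicator function $\iota_C$ of a closed convex set $C$, then $J^g_\mu$ is the metric projection $P_C$.

In a Hilbert space, the proximal gradient method solves (1) with error $O(LR^2/n)$, and its accelerated version with error $O(LR^2/n^2)$ [1]. Under strong convexity, the proximal gradient method converges linearly.

In 2020, Wan [2] proved convergence theorems in Hadamard spaces for the sum of two convex functions, with additional fixed point constraints. Each step of that algorithm evaluates the resolvent of the whole sum $f+g$. This raises the question of what (1) costs when the two terms must be handled separately.

Several partial answers are known. In 2014, Bačák [3] and Banert [4] introduced splitting methods in Hadamard spaces. For Lipschitz summands, the analysis in [3] gives the rate $n^{-1/2}$ (see [5]). Projected and proximal gradient methods have been analyzed under a lower curvature bound, on which the estimates depend [6]–[8]. Curvature-free estimates are available if the resolvent of $g$ is replaced by a different, generally nonconvex, subproblem [9].

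In the other direction, Hamilton and Moitra [10] and Criscitiello and Boumal [11] [12] showed that negative curvature obstructs acceleration. In 2026, tight lower bounds for Lipschitz functions on hyperbolic spaces were obtained in [13] [14]. These results count first-order queries to a single function. They leave open whether the unaccelerated Hilbert space rates for (1) survive without a lower curvature bound.

**Definition 1.** A continuous convex function $f:X\to\mathbb R$ is *$L$-smooth* if $t\mapsto f(c(t))-Lt^2/2$ is concave for every unit speed geodesic $c$. Its *slope* is

$$|\partial f|(x)=\sup_{y\ne x}\frac{\max\{f(x)-f(y),0\}}{d(x,y)}.$$

A function $h$ is *$\sigma$-strongly convex* if $t\mapsto h(c(t))-\sigma t^2/2$ is convex for every such $c$.

For a $C^2$ function on a manifold, being convex and $L$-smooth means $0\le\operatorname{Hess}f\le L$, and the slope is the norm of the gradient.

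**Definition 2.** An *$n$-query algorithm* knows $X$, $f$ and a point $x_0$ completely, and may perform any computation with them. It learns about $g$ by adaptively choosing $n$ pairs $(w,\mu)\in X\times(0,\infty)$ and receiving $J^g_\mu w$. It then outputs a point $\hat x$. Randomization is allowed.

Fix $L,G,R>0$. Call $g$ *admissible* if $h$ has a minimizer $p$ with $d(x_0,p)\le R$ and $|\partial f|(p)\le G$. Let $\mathcal N(\varepsilon)$ be the least $n$ with the following property: for every geodesically complete Hadamard space $X$, every convex $L$-smooth $f$ and every $x_0$, some $n$-query algorithm achieves $h(\hat x)\le\min h+\varepsilon$ with probability at least $1/2$ for each admissible $g$. Define $\mathcal N_\sigma(\varepsilon)$ in the same way, requiring also that $h$ be $\sigma$-strongly convex.

Our main result (Theorem 5) is that, for all sufficiently small $\varepsilon$ and up to absolute constants,

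$$\mathcal N(\varepsilon)\asymp\frac{GR^2\sqrt L}{\varepsilon^{3/2}},\qquad\mathcal N_\sigma(\varepsilon)\asymp\frac G\sigma\sqrt{\frac L\varepsilon}\quad(0<\sigma\le L/2).$$

Thus no algorithm retains the rate $1/n$, or linear convergence, uniformly over these spaces. The slope $G$, which is absent from the Hilbert space bounds, cannot be avoided.

The upper bounds combine an inequality of Banert with a second-order estimate of the bias of his method. A term of the same form, with exponent $2/3$, occurs for local gradient methods in Euclidean distributed optimization [15], where other methods avoid it. The main contribution here is the lower bound. We let a plane branch along curved gradient lines of a quadratic function. The function stays smooth, while each projection reveals only one more branching. Hiding a minimizer in a rapidly branching space follows [10]–[12], and hiding information in a shifted maximum of convex functions goes back to [16].

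## 2. Preliminaries and Lemmas

We begin with standard facts.

**Lemma 1.** [17] [18] *Let $X$ be a Hadamard space, $\varphi$ a proper lower semicontinuous convex function, and $C$ a nonempty closed convex set. For all $x,y,a,b\in X$ and $t\in[0,1]$:*

(i) *$J=J^\varphi_\mu$ is well defined and nonexpansive, and*
$$2\mu(\varphi(Jx)-\varphi(y))\le d^2(x,y)-d^2(x,Jx)-d^2(Jx,y);$$

(ii) $d^2(a,y)+d^2(x,b)\le d^2(a,x)+d^2(x,y)+d^2(y,b)+d^2(b,a)$;

(iii) $d((1-t)a\oplus tx,(1-t)a\oplus ty)\le td(x,y)$;

(iv) *$d(\cdot,C)$ is convex, and every point of the geodesic from $x$ to $P_Cx$ has projection $P_Cx$.*

Let $f_\mu(x)=\min_y\{f(y)+d^2(x,y)/(2\mu)\}$. The next estimate is essentially due to Banert [4].

**Lemma 2.** *Let $X$ be a Hadamard space, $F=f_\mu+g$ and $x^+=J^g_\mu J^f_\mu x$. Then, for all $y\in X$,*

$$2\mu(F(x^+)-F(y))\le d^2(x,y)-d^2(x^+,y).\tag{2}$$

**Proof.** Put $a=J^f_\mu x$ and $b=J^f_\mu y$. Lemma 1 (i) gives

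$$2\mu(f(a)-f(b))\le d^2(x,b)-d^2(x,a)-d^2(a,b),$$
$$2\mu(g(x^+)-g(y))\le d^2(a,y)-d^2(a,x^+)-d^2(x^+,y).$$

Adding these and using Lemma 1 (ii), we get

$$2\mu(f(a)+g(x^+))+d^2(a,x^+)\le2\mu F(y)+d^2(x,y)-d^2(x^+,y).$$

The left side is at least $2\mu F(x^+)$. □

**Lemma 3.** *Let $X$ be a geodesically complete Hadamard space, let $f$ be convex and $L$-smooth, and let $p$ minimize $h=f+g$. Then $|\partial f|$ is finite, and for all $x\in X$:*

(i) $\frac\mu2(1-\mu L)|\partial f|^2(x)\le f(x)-f_\mu(x)\le\frac\mu2|\partial f|^2(x)$;

(ii) $|\partial f|(x)\le|\partial f|(p)+\sqrt{2L(h(x)-h(p))}$.

**Proof.** If $0<a<|\partial f|(x)$, convexity and geodesic completeness give a geodesic line $c$ with $c(0)=x$ and $(f\circ c)'(0+)<-a$. By smoothness, $f(c(s))\le f(x)-as+Ls^2/2$ for $s>0$. Hence

$$\inf_{d(x,y)\le s}f(y)\le f(x)-s|\partial f|(x)+\frac L2s^2,\qquad s\ge0.\tag{3}$$

As $f$ is bounded below near $x$, the slope is finite.

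Apply (3) at a point $x'$, and use $f\ge f(x)-|\partial f|(x)d(x,\cdot)$. This gives

$$s|\partial f|(x')\le f(x')-f(x)+|\partial f|(x)(s+d(x,x'))+\frac L2s^2.$$

Letting $x'\to x$ and then $s\downarrow0$, we see that $|\partial f|$ is upper semicontinuous.

(i) The first inequality follows from (3) with $s=\mu|\partial f|(x)$. The second follows from $f\ge f(x)-|\partial f|(x)d(x,\cdot)$.

(ii) We may assume $g(x)<\infty$. Put $y_t=(1-t)p\oplus ty$ and

$$\ell(y)=\lim_{t\downarrow0}\frac{f(y_t)-f(p)}t.$$

The limit is finite, and $f\ge f(p)+\ell$. By Lemma 1 (iii), $f(x_t)-f(y_t)\le t|\partial f|(x_t)d(x,y)$. Upper semicontinuity of the slope therefore gives

$$\ell(x)-\ell(y)\le|\partial f|(p)\,d(x,y).$$

Moreover, $h(x_t)\ge h(p)$ and convexity of $g$ imply $\ell(x)\ge g(p)-g(x)$. Thus, whenever $d(x,y)\le s$,

$$f(y)\ge h(p)-g(x)-s|\partial f|(p).$$

Comparison with (3) yields $s(|\partial f|(x)-|\partial f|(p))-Ls^2/2\le h(x)-h(p)$. Maximizing over $s\ge0$ proves (ii). □

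Both lower bounds use the following planar configuration. For an even integer $m\ge2$, let $E_m$ be the plane with coordinates $(u,v)$ and Euclidean metric $m\,du^2+dv^2$. For $0\le s<1$, put

$$f(u,v)=\frac{u^2+v^2}2,\qquad\lambda(s)=(1-s,1+s),\qquad S(u,v)=\frac{m(1-u)+v-1}{m+1},$$

$$B(s)=\frac{1+s}{(1-s)^m},\qquad\rho^s(u,v)=B(s)u^m-v,\qquad K(s)=\{\rho^s\le0\}.$$

The Hessian of $f$ has eigenvalues $1/m$ and $1$, and $f(\lambda(s))=1+s^2$. The segment $\lambda$ has speed $\sqrt{m+1}$, and $S$ is the parameter of the orthogonal projection onto the line containing it. Also $\nabla S=(-1,1)/(m+1)$, so $S$ is $1$-Lipschitz.

**Lemma 4.** *For $s,t\in[0,1)$ the following hold.*

(i) *$\rho^s$ is convex and $\langle\nabla f,\nabla\rho^s\rangle=\rho^s$. In particular, $\nabla f$ is tangent to $\partial K(s)$.*

(ii) *$K(s)$ grows as $s$ decreases, and $\lambda(t)\in K(s)$ if and only if $t\ge s$.*

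(iii) *$(m+1)S+\rho^s\ge(m+1)s-4s^2$ on $E_m$.*

**Proof.** Part (i) follows from $\nabla f=(u/m,v)$. Part (ii) holds because $B$ is increasing and $\rho^s(\lambda(t))=(1-t)^m(B(s)-B(t))$. For (iii), minimization over $u$ gives

$$(m+1)S+\rho^s=m-1-mu+B(s)u^m\ge(m-1)\big(1-B(s)^{-1/(m-1)}\big).$$

By Bernoulli's inequality,

$$B(s)^{-1/(m-1)}=(1-s)\Big(1-\frac{2s}{1+s}\Big)^{1/(m-1)}\le(1-s)\Big(1-\frac{2s}{(m-1)(1+s)}\Big).$$

The preceding lower bound is therefore at least $(m+1)s-4s^2/(1+s)$. □

Finally, we recall two classical constructions.

**Lemma 5.** (i) (Reshetnyak; [17], Chapter II.11) *Gluing two Hadamard spaces along isometric nonempty closed convex subsets produces a Hadamard space.*

(ii) (Bishop–O'Neill [19]) *If $W:E_m\to[1,\infty)$ is smooth and convex, then $E_m\times\mathbb R$ with metric $m\,du^2+dv^2+W^2dz^2$ is a Hadamard manifold.*

In (ii), the projection onto $E_m$ is $1$-Lipschitz, so each plane $E_m\times\{z\}$ is convex. A geodesic $c=(e,z)$ satisfies $e''=Wz'^2\nabla W$, and $W^2z'$ is constant along it. Consequently, a smooth function $\varphi$ on $E_m$, regarded as independent of $z$, satisfies

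$$(\varphi\circ c)''=\operatorname{Hess}\varphi(e',e')+Wz'^2\langle\nabla\varphi,\nabla W\rangle.\tag{4}$$

## 3. Convergence Rate Theorems

In this section the following assumptions are in force:

(a) $X$ is a geodesically complete Hadamard space;

(b) $f$ is convex and $L$-smooth, and $g$ is proper, convex and lower semicontinuous;

(c) $h=f+g$ has a minimizer $p$ with $d(x_0,p)\le R$ and $|\partial f|(p)\le G$.

**Theorem 1.** *Let $0<\mu\le1/(4L)$ and*

$$x_{k+1}=J^g_\mu J^f_\mu x_k.\tag{5}$$

*Then, for every $n\ge1$,*

$$h(x_n)-h(p)\le\frac{R^2}{\mu n}+5\mu^2LG^2.\tag{6}$$

*In particular, $\mu=\min\{1/(4L),(R^2/(LG^2n))^{1/3}\}$ gives*

$$h(x_n)-h(p)\le\frac{4LR^2}n+\frac{6(LG^2R^4)^{1/3}}{n^{2/3}}.$$

*The choice $\mu=\min\{1/(4L),\sqrt{\varepsilon/L}/(4G)\}$ gives error at most $\varepsilon$ whenever*

$$n\ge\frac{8LR^2}\varepsilon+\frac{8GR^2\sqrt L}{\varepsilon^{3/2}}.\tag{7}$$

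**Proof.** By (2) with $y=x=x_k$, the values $F(x_k)$ do not increase. Summing (2) with $y=p$ therefore gives $F(x_n)-F(p)\le R^2/(2\mu n)$.

Put $\Delta=h(x_n)-h(p)<\infty$ and $G_0=|\partial f|(p)$. Since $h=F+(f-f_\mu)$, Lemma 3 gives

$$\begin{aligned}\Delta&\le\frac{R^2}{2\mu n}+\frac\mu2\big(G_0+\sqrt{2L\Delta}\big)^2-\frac\mu2(1-\mu L)G_0^2\\&=\frac{R^2}{2\mu n}+\mu G_0\sqrt{2L\Delta}+\mu L\Delta+\frac12\mu^2LG_0^2.\end{aligned}$$

Now $\mu L\Delta\le\Delta/4$ and $\mu G_0\sqrt{2L\Delta}\le\Delta/4+2\mu^2LG_0^2$. This proves (6). The other assertions follow by substitution. □

**Theorem 2.** *Suppose also that $h$ is $\sigma$-strongly convex with $0<\sigma\le L$, and let $0<\varepsilon<\sigma R^2/2$. Then iteration (5), with piecewise constant step sizes, reaches error $\varepsilon$ in at most*

$$\frac{33L}\sigma\log_2\frac{\sigma R^2}\varepsilon+\frac{160G}\sigma\sqrt{\frac L\varepsilon}\tag{8}$$

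*steps.*

**Proof.** Put $\varepsilon_k=2^{-k-1}\sigma R^2$. Stage $k\ge1$ starts at squared distance at most $4\varepsilon_k/\sigma$ from $p$; this holds for $k=1$ by (c). By (7), the stage reaches error $\varepsilon_k$ in

$$\big\lceil32L/\sigma+32(G/\sigma)\sqrt{L/\varepsilon_k}\,\big\rceil$$

steps. Since $d^2(x,p)\le2(h(x)-h(p))/\sigma$, its last point can start stage $k+1$.

Stop at the first $K$ with $\varepsilon_K\le\varepsilon$. Then $\varepsilon_K>\varepsilon/2$, so $K\le\log_2(\sigma R^2/\varepsilon)$ and $\sum_{k=1}^K\varepsilon_k^{-1/2}\le5\varepsilon^{-1/2}$. Adding the lengths of the stages gives (8). □

**Remark 1.** On a Hadamard manifold, $a=J^f_\mu x$ can be approximated from gradients of $f$ at a curvature-free linear rate, using the composite step of [9]. Let $b_{k+1}$ minimize

$$y\mapsto f(b_k)+\langle\operatorname{grad}f(b_k),\exp_{b_k}^{-1}y\rangle+\frac L2d^2(b_k,y)+\frac1{2\mu}d^2(x,y).$$

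This function lies between $\Phi=f+d^2(x,\cdot)/(2\mu)$ and $\Phi+Ld^2(b_k,\cdot)/2$. Hence

$$\frac1{2\mu}d^2(b_{k+1},a)\le\Phi(b_{k+1})-\Phi(a)\le\frac L2d^2(b_k,a).$$

For $\mu\le1/(4L)$, each gradient evaluation at least halves the error. The auxiliary problem does not involve $g$, but it need not be convex.

## 4. Lower Bound Theorems

We first treat a singular space, in which the mechanism is easy to see. Here a single problem with condition number $2$ is hard at every accuracy.

**Theorem 3.** *There are a geodesically complete Hadamard space $X$, a point $x_0$, and a $1$-smooth, $\frac12$-strongly convex function $f$ on $X$ with the following property. Let a deterministic algorithm produce $\hat x_n$ after $n$ queries, for each $n\ge0$. Then there is a geodesic segment $C$ issuing from $x_0$ such that $h=f+\iota_C$ and its minimizer $p$ satisfy*

$$h(\hat x_n)-h(p)\ge\frac1{(2n+6)^2},\qquad d(\hat x_n,p)\ge\frac{\sqrt3}{2n+6}\qquad\text{for all }n\ge0.$$

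**Proof. Step 1.** We construct $X$. Take $m=2$, $s_j=1/(2j+2)$ and $K_j=K(s_j)$ for $j\ge1$. By Lemma 4, the sets $K_j$ increase, and

$$S\ge s_j-\tfrac43s_j^2\ge s_{j+1}\quad\text{on }K_j.\tag{9}$$

For each sequence $\omega\in\{0,1,2\}^{\mathbb N}$, take a copy $E_2\times\{\omega\}$ of the plane, called a sheet. If $\omega$ and $\omega'$ first differ at position $j$, identify their sheets along $K_j$ and set

$$d((e,\omega),(e',\omega'))=\min_{k\in K_j}(|e-k|+|k-e'|).\tag{10}$$

Any finite union of sheets arises by successive gluings: attach each new sheet to an earlier one with the longest common prefix. The resulting metric is (10), because the $K_j$ are nested. By Lemma 5 (i), each finite union is CAT(0), and hence so is the union $X$ of all sheets.

Every nonconstant geodesic begins and ends with a straight segment in a sheet. It can be prolonged there to a local geodesic line, which in a CAT(0) space is a geodesic line.

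To prove completeness, let $(e_n,\omega^n)$ be a Cauchy sequence. Then $e_n$ converges to some $e$. If $e$ has positive distance from $\bigcup K_j$, then $\omega^n$ is eventually constant. Otherwise, for each $i$ with $e\notin K_i$, the first $i$ digits of $\omega^n$ are eventually constant. Choose $\omega$ with these limiting digits. Then (10) gives $(e_n,\omega^n)\to(e,\omega)$.

**Step 2.** Let $f$ be $(u^2+v^2)/2$ on every sheet. A geodesic consists of at most two straight segments, meeting at a minimizer $k$ in (10). The jump of its velocity at $k$ is normal to $K_j$, and so is orthogonal to $\nabla f(k)$ by Lemma 4 (i). Thus $f$ is $C^1$ along every geodesic, with second derivative in $[\frac12,1]$ on each piece. It is therefore $1$-smooth and $\frac12$-strongly convex.

**Step 3.** Let $C_\omega=\lambda([0,\frac14])\times\{\omega\}$. These segments share the endpoint $x_0=\lambda(\frac14)\in K_1$. The minimizer of $f$ on $C_\omega$ is $p=(\lambda(0),\omega)$.

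Suppose that $w=(e,\omega')$, where $\omega'$ differs from $\omega$ among the first $j$ digits. The geodesic from $w$ to $P_{C_\omega}w$ meets $K_j\times\{\omega\}$. By Lemma 1 (iv) and (9),

$$P_{C_\omega}w=(\lambda(s),\omega)\quad\text{with }s\ge s_{j+1}.\tag{11}$$

By (10), $s$ does not depend on the digits of $\omega$ after the $j$th. Neither does the point in (11), since $\lambda(s)\in K_{j+1}$.

Now choose $\omega$ inductively. Suppose that its first $j-1$ digits determine the first $j-1$ replies. They then determine $\hat x_{j-1}$ and the $j$th query point. Select a sheet containing each of these two points, and let $\omega_j$ differ from the $j$th digits of both sheets. Then (11) applies to both points, and the first $j$ digits determine the $j$th reply.

For $C=C_\omega$, the point $P_C\hat x_n$ thus has parameter at least $s_{n+2}=1/(2n+6)$. The conclusions follow from $h(\hat x_n)\ge f(P_C\hat x_n)$ and $d(\hat x_n,p)\ge d(P_C\hat x_n,p)$. □

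On a manifold, geodesics do not branch, and two points of a segment reveal the line containing it. We therefore replace the gluing by a warped product, and the segment by a thin convex set.

**Theorem 4.** *Let $L,G>0$ and $0<\varepsilon\le G^2/(40000L)$. Let $m\ge2$ be even, and let $n$ be an integer with*

$$0\le n\le\frac{(m+1)G}{256\sqrt{L\varepsilon}}.$$

*There are a three-dimensional Hadamard manifold $M$, a convex $L$-smooth function $f\in C^\infty(M)$, a point $x_0$, and a finite family $\mathcal C$ of compact convex sets containing $x_0$ such that:*

(i) *each $C\in\mathcal C$ has diameter at most $4\sqrt{m\varepsilon/L}$, and on $C$ the function $f$ is $(L/m)$-strongly convex with $|\operatorname{grad}f|\le G$;*

(ii) *for every randomized $n$-query algorithm there is $C\in\mathcal C$ such that, for $g=\iota_C$, the output satisfies $f(P_C\hat x)>\min_Cf+\varepsilon$ with probability at least $9/10$.*

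**Proof. Step 1.** We normalize the parameters. Put

$$r=\frac{4\sqrt{L\varepsilon}}G\le\frac1{50},\qquad\tau=\frac{16r^2}{m+1},\qquad\gamma=\frac{r\tau}{100},\qquad\delta=\frac{\gamma\tau^2}{20},$$

and $N=n+1$, $Q=10N$. Both $n$ and $2$ are at most $(m+1)/(64r)$, so

$$(N+1)\tau\le r/2.\tag{12}$$

It suffices to construct an example with smoothness $1$, strong convexity $1/m$, gradient bound $2$, diameter bound $2r\sqrt m$ and accuracy $r^2/4$. Multiplying distances by $G/(2L)$ and function values by $G^2/(4L)$ then gives the theorem.

Let $s_j=r-j\tau$ for $j\in\mathbb Z$. Write $\rho_j=\rho^{s_j}$ for $1\le j\le N$, and set $\rho_0=\rho^{2r}$. Let $V\subset E_m$ be the closed $3\gamma$-neighborhood of $\lambda([0,r])$. On $V$ we have $u,v\in[0.9,1.1]$ and $|\nabla f|\le2$. Also $\rho_0>0$ on $V$, by Lemma 4 (iii) and $S\le r+3\gamma$.

**Step 2.** We construct $M$. Fix a smooth convex function $\Psi$ with $\Psi(t)=1$ for $t\le0$ and $\Psi(t)=t$ for $t\ge2$. Then

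$$\Psi'\ge0,\qquad t\Psi'(t)\ge0,\qquad0\le\Psi(t)-t\Psi'(t)\le1.$$

Choose $A_0\ge1$ with $\Psi(A_0\rho_0)\ge2(N+1)$ on $V$. For $0\le j<N$, define successively

$$D_j=N+\max_{0\le s\le r}\sum_{i=0}^j\Psi(A_i\rho_i(\lambda(s))),\qquad A_{j+1}=32Q\max\{A_j,D_j/\delta\}.$$

In particular, $1/A_j\le\gamma$ for $j\ge1$. The function

$$W=\sum_{j=0}^N\Psi(A_j\rho_j)$$

is smooth, convex and at least $1$. Let $M$ be the manifold given by Lemma 5 (ii), and regard functions on $E_m$ as functions on $M$.

By Lemma 4 (i), $\langle\nabla f,\nabla W\rangle=\sum_jA_j\rho_j\Psi'(A_j\rho_j)$. Hence

$$\max\{0,W-N-1\}\le\langle\nabla f,\nabla W\rangle\le W.$$

It follows from (4) that $0\le\operatorname{Hess}f\le1$ on $M$. On $V\times\mathbb R$ the middle term is at least $W/2$, so $\operatorname{Hess}f\ge1/m$ there.

Direct differentiation gives

$$\partial_vW\le0\ \text{ everywhere},\qquad(-\partial_u+\partial_v)W\le0\ \text{ where }u\ge0.\tag{13}$$

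By (4), $v$ is concave along all geodesics, and $S$ is concave along geodesics contained in $\{u\ge0\}$.

**Step 3.** We show that a geodesic can change $z$ appreciably only by approaching $K(s_j)$. For $1\le j\le N$, put $O_j=\{x\in M:A_j\rho_j(x)<2\}$. Lemma 4 (iii) and the definition of $\rho_j$ give

$$S\ge s_j-\tau/4-\gamma\quad\text{and}\quad v>-2\gamma\qquad\text{on }O_j.\tag{14}$$

*Claim. Along a geodesic that avoids $O_j$, the coordinate $z$ changes by at most $\pi/A_j$.*

Outside $O_j$ we have $|\nabla W|\ge|\partial_vW|\ge A_j$. If the constant $I=W^2z'$ is zero, there is nothing to prove. Otherwise, regard $\chi=1/W$ as a function of $z$ along the geodesic. Then $d\chi/dz=-(W\circ c)'/I$, and (4) gives

$$\frac{d^2\chi}{dz^2}=-\frac{W^2(W\circ c)''}{I^2}\le-\frac{|\nabla W|^2}W\le-A_j^2\chi.$$

If the range of $z$ contained an interval $[a,a+\pi/A_j]$, integration by parts would give

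$$0\ge\int_a^{a+\pi/A_j}\Big(\frac{d^2\chi}{dz^2}+A_j^2\chi\Big)\sin(A_j(z-a))\,dz=A_j\big(\chi(a)+\chi(a+\pi/A_j)\big)>0.$$

This proves the claim.

**Step 4.** We construct the constraint sets. For $\omega\in\{0,\dots,Q-1\}^N$ and $j\in\mathbb Z$, put

$$z_j=16\sum_{1\le i\le\min\{j,N\}}\frac{\omega_i}{A_i},\qquad\Lambda_j=\lambda([0,r])\times\{z_j\},\qquad q_j=d(\cdot,\Lambda_j).$$

Each $q_j$ is convex. For $0\le j<N$,

$$0\le z_N-z_j\le32Q/A_{j+1}=\min\{1/A_j,\delta/D_j\}.\tag{15}$$

By Lemma 4 (ii), $W(\lambda(s))\le D_j$ for $s_{j+1}\le s\le r$. Therefore

$$d((\lambda(s),z_j),(\lambda(s),z_N))\le\delta\qquad\text{if }s\in[0,r]\text{ and }s\ge s_{j+1}.\tag{16}$$

This holds for all $j\in\mathbb Z$: it is trivial for $j\ge N$, and it follows from the case $j=0$ for $j<0$.

Call $j$ *active at $x$* if $|S(x)-s_j|\le2\tau/3$. We have

$$|q_j(x)-q_N(x)|\le\delta\quad\text{if }j\text{ is active at }x\text{ and }\min\{q_j(x),q_N(x)\}\le3\gamma.\tag{17}$$

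Indeed, the smaller distance is attained at a parameter $s\ge S(x)-3\gamma\ge s_{j+1}$, and (16) applies. Define

$$\Gamma_j=q_j+\gamma(1-S)^2-\gamma(S-s_j)^2,\qquad\Gamma(x)=\max_{j\text{ active at }x}\Gamma_j(x),\qquad C_\omega=\{\Gamma\le2\gamma\}.$$

Let $U=\{q_N\le3\gamma\}$, a compact convex subset of $V\times\mathbb R$. At a point of $C_\omega$, each active index satisfies $q_j\le2\gamma+4\gamma\tau^2/9\le3\gamma-\delta$. At a point of $\Lambda_N$, (17) gives $\Gamma\le\delta+\gamma$. Hence, using (17) again,

$$\Lambda_N\subset C_\omega\subset U.$$

The point $x_0=(\lambda(r),0)$ belongs to every $C_\omega$, since only $j=0$ is active there.

We check that $C_\omega$ is convex. Write

$$\Gamma_j=q_j+\gamma(1-s_j)(1+s_j-2S).\tag{18}$$

If $j$ is active somewhere on $U$, then $s_j<1$. As $S$ is concave on $U$, the function $\Gamma_j$ is then convex on $U$.

At each point of $U$, some index $i$ has $|S-s_i|\le\tau/2$. By (17), any active $j$ with $|S-s_j|\ge3\tau/5$ satisfies

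$$\Gamma_j-\Gamma_i\le2\delta-\tfrac{11}{100}\gamma\tau^2<0$$

at that point. Consequently, for $x,x'\in U$ with $|S(x')-S(x)|<\tau/40$,

$$\Gamma(x')=\max\{\Gamma_j(x'):|S(x)-s_j|<5\tau/8\}.\tag{19}$$

Thus $\Gamma|_U$ is locally the maximum of a fixed finite family of continuous convex functions. It is therefore continuous and convex, and $C_\omega$ is compact and convex. Since $\operatorname{diam}U\le r\sqrt{m+1}+6\gamma\le2r\sqrt m$, the family $\mathcal C=\{C_\omega\}$ satisfies (i).

We need one more property:

$$y\in C_\omega,\ S(y)<s_1\quad\Longrightarrow\quad y+t(-1,1,0)\in C_\omega\ \text{ for small }t>0.\tag{20}$$

Let $j$ be active at $y$, or let $j=N$. A shortest path from $y$ to $\Lambda_j$ lies in $V\times\mathbb R$ and ends at a parameter $s\le S(y)+3\gamma<r$. For small $t$, its translate by $t(-1,1,0)$ also ends on $\Lambda_j$, and is no longer by (13). So the translation does not increase $q_j$, and it keeps $y$ in $U$. It increases $S$ by $t$. Now (18) and (19) prove (20).

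**Step 5.** We show that, for $1\le j\le N$ and every $w\in M$,

$$|z(w)-z_j|\ge8/A_j\quad\Longrightarrow\quad S(P_{C_\omega}w)>s_j-\tau/3.\tag{21}$$

Put $y=P_{C_\omega}w$, and suppose that $S(y)\le s_j-\tau/3$. By (14),

$$S>S(y)+3\gamma\quad\text{on }O_j.\tag{22}$$

A shortest path from $y$ to $\Lambda_N$ has length at most $3\gamma$, so it avoids $O_j$. Step 3 and (15) give $|z(y)-z_j|\le(\pi+1)/A_j$. Hence

$$|z(w)-z(y)|\ge(7-\pi)/A_j>\pi/A_j.$$

By Step 3, the geodesic $c$ from $y$ to $w$ lies in $O_j$ at some time $t_1$.

Since $y$ is the nearest point of $C_\omega$ to $w$, (20) gives $\langle c'(0),(-1,1,0)\rangle\le0$. This says that $(S\circ c)'(0)\le0$. Concavity of $v$ and (14) give $v>-2\gamma$ on $c([0,t_1])$. At any point of this arc where $S<1/4$,

$$mu=m+v-1-(m+1)S>\frac{3m-5}4-2\gamma>0.$$

By Step 2, $S\circ c$ is concave on $[0,t_1]$ for as long as it stays below $1/4$. It starts below $1/4$ with nonpositive derivative, so it is nonincreasing on all of $[0,t_1]$. This contradicts (22) and proves (21).

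On the set $\{S>s_j-\tau/3\}$, only indices at most $j$ are active. The part of $C_\omega$ in this set therefore depends only on $\omega_1,\dots,\omega_j$, as does the hypothesis of (21). Under that hypothesis, $P_{C_\omega}w$ is the nearest point to $w$ in this part. So *it also depends only on $w$ and $\omega_1,\dots,\omega_j$.*

**Step 6.** Choose $\omega$ uniformly at random. Consider first a deterministic algorithm, with query points $w_1,\dots,w_{N-1}$ and output $w_N$. Let $\mathcal E_j$ be the event that $|z(w_i)-z_i|\ge8/A_i$ for all $1\le i\le j$.

By Step 5 and induction, $\mathcal E_j$ is determined by $\omega_1,\dots,\omega_j$. For $j<N$, these digits also determine $w_{j+1}$ on $\mathcal E_j$. Given them, the possible values of $z_{j+1}$ are spaced $16/A_{j+1}$ apart, so at most one of the $Q$ values of $\omega_{j+1}$ makes $\mathcal E_{j+1}$ fail. Therefore

$$\Pr(\mathcal E_N)\ge1-N/Q=9/10.$$

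On $\mathcal E_N$, (21) and (12) show that $y=P_{C_\omega}w_N$ satisfies $S(y)>r/2+2\tau/3$. The point $y$ is within $3\gamma$ of a point of $\Lambda_N$, whose parameter is thus at least $r/2+\tau/2$. As $f$ is $2$-Lipschitz on $U$,

$$f(y)\ge1+\Big(\frac r2+\frac\tau2\Big)^2-6\gamma>1+\frac{r^2}4.$$

On the other hand, $\min_{C_\omega}f\le f(\lambda(0))=1$.

For a randomized algorithm, average this estimate over its random choices. Some fixed $\omega$ then has failure probability at least $9/10$. This proves (ii). □

We can now combine the two directions.

**Theorem 5.** *Let $L,G,R>0$ and $0<\varepsilon\le G^2/(40000L)$.*

(i) *If $\varepsilon\le LR^2/32$, then*

$$10^{-4}\,\frac{GR^2\sqrt L}{\varepsilon^{3/2}}\le\mathcal N(\varepsilon)\le9\,\frac{GR^2\sqrt L}{\varepsilon^{3/2}}.$$

(ii) *If $0<\sigma\le L/2$ and $\varepsilon\le\sigma R^2/16$, then*

$$\frac G{400\sigma}\sqrt{\frac L\varepsilon}\le\mathcal N_\sigma(\varepsilon)\le\frac{160G}\sigma\sqrt{\frac L\varepsilon}+\frac{33L}\sigma\log_2\frac{\sigma R^2}\varepsilon.$$

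*The lower bounds remain valid if $X$ is restricted to three-dimensional Hadamard manifolds and $g$ to indicator functions of compact convex sets.*

**Proof.** The upper bounds follow from (7) and (8). In (i), we use $G/\sqrt{L\varepsilon}\ge200$ and $LR^2/\varepsilon\ge32$ to absorb the first term of (7) and the rounding.

For the lower bounds, let $\kappa=LR^2/(16\varepsilon)$ in (i), and $\kappa=L/\sigma$ in (ii). In both cases $\kappa\ge2$. Let $m$ be the largest even integer not exceeding $\kappa$. Then $m+1\ge3\kappa/4$ and $4\sqrt{m\varepsilon/L}\le R$, and in (ii) also $L/m\ge\sigma$.

The functions $g=\iota_C$ of Theorem 4 therefore belong to the required classes. Since $h(\hat x)\ge f(P_C\hat x)$, more than $3\kappa G/(1024\sqrt{L\varepsilon})$ queries are needed. This gives both lower bounds. □

**Remark 2.** The lower bound in Theorem 5 (i) also holds for real-valued $G$-Lipschitz $g$. Take $g=G\,d(\cdot,C)$. Then $J^g_\mu w$ is the point at distance $\min\{\mu G,d(w,C)\}$ from $w$ on the geodesic to $P_Cw$, so one projection answers each query. Convexity of $f$ and Theorem 4 (i) give $h(x)\ge f(P_Cx)$, with equality on $C$.

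## 5. Conclusion and Remarks

In the worst case over geodesically complete Hadamard spaces, iteration (5) uses the optimal number of resolvents of $g$ at all sufficiently small accuracies, up to an absolute constant. Moreover, no convergence estimate involving only $L$, $R$ and $n$ is possible. Indeed, take $\varepsilon=LR^2/32$ in Theorem 5 (i) and let $G$ grow: no fixed number of queries guarantees even this accuracy.

The manifolds of Theorem 4 depend on the accuracy. The theorem does not exclude faster rates on a fixed manifold, or under a prescribed lower curvature bound. We end with two problems.

**Question 1.** What is the complexity of (1) on Hadamard manifolds with sectional curvature in $[-K,0]$, as a joint function of $K,L,G,R$ and $\varepsilon$?

**Question 2.** Does the explicit method $x_{k+1}=J^g_\mu\exp_{x_k}(-\mu\operatorname{grad}f(x_k))$ attain the rate $n^{-2/3}$ uniformly over Hadamard manifolds? By Theorem 5, it cannot do better.
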